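# A SHORT CONVERGENCE PROOF FOR PROJECTED DESCENT METHODS WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the two convergence theorems of Schwartz and Polak for their family of projected descent methods. The algorithm is unchanged, and the objective need only be continuously differentiable. Every accumulation point of the iterates is stationary. If an accumulation point is a strict local minimizer, the whole sequence converges to it. If the sequence converges to a point satisfying strict complementarity, the binding constraints are identified in finitely many iterations. The proof rests on the observation that the decrease lost by projecting the free variables is of second order in the step-size, uniformly on bounded sets. A single line search estimate therefore gives all three conclusions.

**Key words:** simple bounds, two-metric projection, Armijo rule, active set identification.

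## 1. INTRODUCTION.

We study the problem

$$\mathbf{P}\qquad \min\{f(x)\mid x\in\mathcal F\},\qquad \mathcal F\triangleq\{x\in\mathbb R^n\mid x^i\ge0,\ i=1,\dots,n\},$$

for a continuously differentiable function $f:\mathbb R^n\to\mathbb R$.

In the projected Newton method of Bertsekas [Ber.82], developed further in [GaB.84], the variables estimated to be active follow a scaled gradient direction and the remaining, free, variables follow a Newton-like direction. Schwartz and Polak [ScP.95] allowed any uniformly gradient-related direction in the free variables, which admits safeguarded conjugate gradient and limited-memory quasi-Newton directions. Their main result has two parts. If $\nabla f$ is Lipschitz continuous on bounded subsets of $\mathcal F$, every accumulation point is stationary (their Theorem 2.7). If $f$ is twice continuously differentiable and an accumulation point satisfies second order sufficiency with strict complementarity, the iterates converge to it and identify its binding constraints in finitely many iterations (their Theorem 2.9).

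The difficulty is that the projection may cut off a free variable whose motion contributes to the predicted decrease. The usual remedy is to consider only steps too short for this to happen. It is used in [ScP.95] and, for related methods, in [CDLR.16, SmR.24, WuX.25]. In [ScP.95] the resulting step-size bound vanishes as stationarity is approached, which is exactly where identification requires such a bound. Wu and Xie [WuX.24] obtain a uniform bound by rescaling the search direction, which changes the algorithm.

In this paper we let the cut occur and estimate its cost. For small steps, the definition of the active set forces the partial derivative of a harmfully cut variable to be smaller than the step in that variable. The cost is therefore quadratic in the step-size, however close the iterate is to stationarity. The ordinary Armijo argument then yields one limit relation, from which stationarity, convergence and identification follow in a few lines each. This dispenses with the Lipschitz estimates of [ScP.95], its case analyses over eight auxiliary index sets, and its five nested neighborhoods of the minimizer.

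We know of no earlier use of this estimate, inequality (2.8) below. The other ideas are borrowed, although we prove everything that we use. The argument from the last rejected step is the textbook one [Ber.99, Prop. 1.2.1]. Deducing identification from a vanishing part of the gradient, without second order conditions, is due to Calamai and Moré [CaM.87] and Burke and Moré [BuM.88]. Ferry, Gill, Wong and Zhang [FGWZ.21] obtain convergence for continuously differentiable objectives, and identification at nondegenerate limits, with a different active set and line search. The convergence of the whole sequence follows the argument of [MoS.83, Lemma 4.10]. The division of the active variables according to whether they reach their bounds also appears in [WuX.24]. Finally, the comparison of a variable with its partial derivative, which we extract from Bertsekas' active set, is built into the definition of the Facchinei–Lucidi estimate used in [CDLR.16].

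Section 2 contains the algorithm and the complete proof. Section 3, which is not needed for that proof, treats the alternative step-sizes of [ScP.95, Remark 2.4] and shows that one conclusion of that remark needs an extra hypothesis. Section 4 concludes.

## 2. THE ALGORITHM MODEL AND ITS CONVERGENCE.

Write $g(x)=\nabla f(x)$, and let $[z]_+$ have components $\max\{0,z^i\}$. For an index set $I$, put $\langle x,y\rangle_I=\sum_{i\in I}x^iy^i$ and $\|x\|_I^2=\langle x,x\rangle_I$. The symbol $\xrightarrow{K}$ denotes convergence along an infinite set $K\subset\mathbb N$.

**Definition 2.1.** A point $x\in\mathcal F$ is *stationary* if $g^i(x)\ge0$ and $x^ig^i(x)=0$ for all $i$. Equivalently, $w(x)=0$, where $w$ is the continuous function

$$w(x)\triangleq\|x-[x-g(x)]_+\|=\Big(\sum_{i=1}^n\big(\min\{x^i,g^i(x)\}\big)^2\Big)^{1/2}.\tag{2.1}$$

**Active sets and admissible directions.** Fix $\varepsilon>0$ and $0<\sigma_1<1<\sigma_2$. For $x\in\mathcal F$ and $g=g(x)$, let

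$$A=A(x)\triangleq\big\{i\mid x^i\le\min\{\varepsilon,w(x)\},\ g^i>0\big\},\tag{2.2}$$

and let $I=I(x)$ be its complement in $\{1,\dots,n\}$. We call $d$ *admissible* at $x$ if

$$d^i=-m^ig^i\ \text{ with } m^i\in[\sigma_1,\sigma_2],\quad \forall i\in A,\tag{2.3a}$$

$$\langle g,d\rangle_I\le-\sigma_1\|g\|_I^2,\qquad \|d\|_I\le\sigma_2\|g\|_I.\tag{2.3b}$$

In particular, $\|d\|\le\sigma_2\|g\|$. For $\lambda\ge0$, the trial point and the predicted decrease are

$$x(\lambda)\triangleq[x+\lambda d]_+,\qquad \Delta(\lambda)\triangleq-\lambda\langle g,d\rangle_I+\langle g,x-x(\lambda)\rangle_A.\tag{2.4}$$

Given $\alpha\in(0,1)$, we call $\lambda$ *acceptable* if

$$f(x)-f(x(\lambda))\ge\alpha\Delta(\lambda).\tag{2.5}$$

A subscript $k$ marks the quantities formed from $x_k$ and $d_k$.

**Algorithm Model PD** [ScP.95]:

*Data:* $\alpha,\varepsilon,\sigma_1,\sigma_2$ as above, $\beta\in(0,1)$, $\Lambda>0$, $x_0\in\mathcal F$.

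*Step 0:* Put $k=0$.

*Step 1:* Stop if $\|g_k\|_{I_k}=0$ and $\|x_k\|_{A_k}=0$.

*Step 2:* Choose any $d_k$ admissible at $x_k$.

*Step 3:* Let $\lambda_k$ be the first acceptable number among $\Lambda,\beta\Lambda,\beta^2\Lambda,\dots$, and put $x_{k+1}=x_k(\lambda_k)$.

*Step 4:* Increase $k$ by one and return to Step 1. □

In [ScP.95], $\Lambda$ is a fixed power of $\beta$. Its value plays no role here.

For $i\in A$ we have $g^i>0$ and $x^i-x^i(\lambda)=\min\{x^i,\lambda m^ig^i\}$. Hence $\Delta(\cdot)$ is nondecreasing. Let

$$Z(\lambda)\triangleq\{i\in A\mid x^i(\lambda)=0\},$$

and let $J(\lambda)\supset I$ be its complement in $\{1,\dots,n\}$. The minimum above equals $x^i$ on $Z(\lambda)$ and $\lambda m^ig^i$ on the rest of $A$, so (2.3a,b) give

$$\Delta(\lambda)\ge\sigma_1\lambda\|g\|_{J(\lambda)}^2+\langle g,x\rangle_{Z(\lambda)}.\tag{2.6}$$

Both terms on the right are nonnegative.

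The following lemma is the only line search estimate that we need.

**Lemma 2.2.** Let $S\subset\mathcal F$ be bounded and let $\delta>0$. There is a $\bar\lambda>0$ such that, for every $x\in S$ and every $d$ admissible at $x$, each $\lambda\in(0,\bar\lambda]$ with $\Delta(\lambda)\ge\delta\lambda$ is acceptable.

*Proof.* Choose $C>0$ with $\|d\|\le C$ for all such $d$, and let $0<\lambda\le\varepsilon/C$. The correction made by the projection, $c=x(\lambda)-(x+\lambda d)$, satisfies $0\le c^i\le\lambda|d^i|$. By (2.4),

$$\langle g,x-x(\lambda)\rangle=\Delta(\lambda)-\langle g,c\rangle_I.\tag{2.7}$$

Suppose that $i\in I$ and $g^ic^i>0$. Then $g^i>0$ and $x^i<\lambda|d^i|\le\varepsilon$. Since $i\notin A$, we must have $x^i>w(x)\ge\min\{x^i,g^i\}$. Thus $g^i<x^i<\lambda|d^i|$. Summing over these indices gives

$$\langle g,c\rangle_I\le\lambda^2\|d\|_I^2.\tag{2.8}$$

Since $\|x(\lambda)-x\|\le\lambda C$, the mean value theorem and (2.7), (2.8) give a point $\xi$ with $\|\xi-x\|\le\lambda C$ and

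$$f(x)-f(x(\lambda))=\langle g(\xi),x-x(\lambda)\rangle\ge\Delta(\lambda)-\lambda C\big(\lambda C+\|g(\xi)-g(x)\|\big).$$

The gradient is uniformly continuous on bounded sets. So there is a $\bar\lambda\in(0,\varepsilon/C]$, independent of $x$ and $d$, such that the subtracted term is at most $(1-\alpha)\delta\lambda$ when $\lambda\le\bar\lambda$. If also $\delta\lambda\le\Delta(\lambda)$, then (2.5) follows. □

We first use the lemma to check that Step 3 terminates.

**Proposition 2.3.** Let $d$ be admissible at $x\in\mathcal F$. If $x$ fails the stopping test of Step 1, every sufficiently small $\lambda>0$ is acceptable. If $x$ passes it, every $\lambda>0$ is acceptable and $x(\lambda)=x$.

*Proof.* Because $g^i>0$ on $A$, the test says exactly that $\|g\|_{J(0)}=0$. For small $\lambda$ we have $J(\lambda)=J(0)$. If the test fails, apply (2.6) and Lemma 2.2 with $S=\{x\}$ and $\delta=\sigma_1\|g\|_{J(0)}^2$. If it holds, then $d^i=0$ on $I$ and $d^i<0=x^i$ on $A$, so $x(\lambda)=x$ and $\Delta(\lambda)=0$. □

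Thus ignoring the stopping test merely repeats the last iterate of a finite run. We may therefore treat every sequence generated by the algorithm as infinite. Write $Z_k=Z_k(\lambda_k)$ and $J_k=J_k(\lambda_k)$.

**Theorem 2.4.** Let $f$ be continuously differentiable, let $\{x_k\}$ be generated by Algorithm Model PD, and suppose that $x_k\xrightarrow{K}\hat x$. Then

$$\|g_k\|_{J_k}\xrightarrow{K}0,\tag{2.9}$$

and $\hat x$ is stationary.

*Proof.* We have $0\le\alpha\Delta_k(\lambda_k)\le f(x_k)-f(x_{k+1})$. So $f(x_k)$ decreases to $f(\hat x)$, and $\Delta_k(\lambda_k)\to0$.

Suppose that $\sigma_1\|g_k\|_{J_k}^2\ge\delta>0$ for infinitely many $k\in K$. Along these indices, (2.6) gives $\delta\lambda_k\le\Delta_k(\lambda_k)$, so $\lambda_k\to0$. Eventually, then, the step $\mu_k=\lambda_k/\beta$ was tried and rejected. But $\mu_k\to0$ and

$$\Delta_k(\mu_k)\ge\Delta_k(\lambda_k)\ge\beta\delta\mu_k,$$

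which contradicts Lemma 2.2 for $S=\{x_k\mid k\in K\}$. This proves (2.9).

The $i$-th term of the sum in (2.1) is at most $(g^i)^2$, and it is at most $g^ix^i$ when $g^i>0$. Hence, by (2.6),

$$w(x_k)^2\le\|g_k\|_{J_k}^2+\langle g_k,x_k\rangle_{Z_k}\le\|g_k\|_{J_k}^2+\Delta_k(\lambda_k)\xrightarrow{K}0 .$$

Therefore $w(\hat x)=0$. □

The local behavior also follows from (2.9). Let $B(x)\triangleq\{i\mid x^i=0\}$ be the set of binding constraints. *Strict complementarity* holds at a stationary point $\hat x$ if

$$g^i(\hat x)>0,\quad\forall i\in B(\hat x).\tag{2.10}$$

**Theorem 2.5.** Let $f$ be continuously differentiable, and let $\hat x$ be an accumulation point of a sequence $\{x_k\}$ generated by Algorithm Model PD.

*(a)* If $\hat x$ is a strict local minimizer for **P**, then $x_k\to\hat x$.

*(b)* If $x_k\to\hat x$ and (2.10) holds, then $A_k=B(x_k)=B(\hat x)$ for all large $k$.

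*Proof.* *(a)* All accumulation points are feasible and have the value $f(\hat x)$. So some closed ball $U$ of positive radius about $\hat x$ contains no other accumulation point. Let $K=\{k\mid x_k\in U\}$. This set is infinite, and $x_k\xrightarrow{K}\hat x$ by compactness.

For $i\in A_k$ we have $0\le x_{k+1}^i\le x_k^i\le w(x_k)$. Since $I_k\subset J_k$, (2.3b) and Theorem 2.4 give

$$\|x_{k+1}-x_k\|\le\sqrt n\,w(x_k)+\Lambda\sigma_2\|g_k\|_{J_k}\xrightarrow{K}0.\tag{2.11}$$

Hence $k+1\in K$ for every large $k\in K$. So $K$ contains all large integers, and $x_k\to\hat x$.

*(b)* If $i\notin B(\hat x)$, then $x_k^i>w(x_k)\ge0$ for all large $k$, because $w(x_k)\to0$. Thus $i$ lies in neither $A_k$ nor $B(x_k)$.

If $i\in B(\hat x)$, then $g_k^i\to g^i(\hat x)>0$. By (2.9), $i\notin J_k$ for all large $k$. This says precisely that $i\in A_k$ and $x_{k+1}^i=0$. □

Theorem 2.4 contains Theorem 2.7 of [ScP.95]. Their Theorem 2.9 is the following special case of Theorem 2.5.

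**Corollary 2.6.** Let $f$ be twice continuously differentiable. Let $\hat x$ be an accumulation point of a sequence $\{x_k\}$ generated by Algorithm Model PD. Suppose that (2.10) holds and that $z^T\nabla^2f(\hat x)z>0$ for every $z\ne0$ vanishing on $B(\hat x)$. Then $x_k\to\hat x$, and $A_k=B(x_k)=B(\hat x)$ for all large $k$.

*Proof.* By Theorem 2.4, $\hat x$ is stationary. It suffices to recall the classical proof that it is a strict local minimizer. Otherwise there are feasible points $\hat x+t_jz_j$ with values at most $f(\hat x)$, where $t_j\downarrow0$, $\|z_j\|=1$ and $z_j\to z$. Taylor's formula gives

$$0\ge\langle g(\hat x),z_j\rangle+\tfrac12t_j\big(z^T\nabla^2f(\hat x)z+o(1)\big).$$

The first term equals $\sum_{i\in B(\hat x)}g^i(\hat x)z_j^i$, and each summand is nonnegative. Hence $z^T\nabla^2f(\hat x)z\le0$, and each summand tends to zero. By (2.10), the unit vector $z$ vanishes on $B(\hat x)$, a contradiction. □

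**Remark 2.7.** Schwartz and Polak also permit $w(x)=\|x-[x-Dg(x)]_+\|$, with $D$ a fixed positive definite diagonal matrix. This replaces $g^i$ by $D_{ii}g^i$ in (2.1). The only effect on the proofs is a constant factor in (2.8) and in the bound on $w(x_k)^2$. □

## 3. OTHER STEP-SIZES.

Remark 2.4 of [ScP.95] allows the update in Step 3 to be replaced by

$$x_{k+1}=x_k(\lambda_k'),\qquad 0\le\lambda_k'\le\Lambda',\qquad f(x_k(\lambda_k'))\le f(x_k(\lambda_k)),\tag{3.1}$$

where $\Lambda'\ge\Lambda$ is fixed. We keep $Z_k$ and $J_k$ defined by the Armijo step $\lambda_k$.

**Proposition 3.1.** With the update (3.1), Theorems 2.4 and 2.5(a) remain true. Under the hypotheses of Theorem 2.5(b), $B(x_k)\subset A_k=B(\hat x)$ for all large $k$. The inclusion is eventually an equality if either

*(i)* $\lambda_k'\ge\lambda_k$ for infinitely many $k$, or

*(ii)* each $\lambda_k'$ minimizes $f(x_k(\cdot))$ on $[0,\Lambda']$.

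*Proof.* The proof of Theorem 2.4 is unchanged. That of Theorem 2.5(a) needs only $\Lambda'$ in place of $\Lambda$ in (2.11). The proof of Theorem 2.5(b) gives $B(x_k)\subset A_k=Z_k=B(\hat x)$ for all large $k$. From then on, a variable indexed by $B(\hat x)$ stays at zero once it reaches zero, and it does reach zero when $\lambda_k'\ge\lambda_k$. This settles case (i).

In case (ii), suppose that some $i\in B(\hat x)$ has $x_{k+1}^i>0$ for all large $k$. Then $\lambda_k'<\lambda_k\le\Lambda'$. The right derivative of $f(x_k(\cdot))$ at $\lambda_k'$ is the sum of $g_{k+1}^jd_k^j$ over the variables that are still moving, which include $j=i$. The terms with $j\in I_k$ tend to zero by (2.3b) and (2.9). The others are at most $-\sigma_1g^j(\hat x)^2/2<0$ for large $k$. So the derivative is eventually negative, contradicting minimality. □

Condition (3.1) alone does not ensure that $B(x_k)=B(\hat x)$ for large $k$, even under the hypotheses of Corollary 2.6.

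**Example 3.2.** Let $f(u,v)=uv+\frac12(v-1)^2$. The point $\hat x=(0,1)$ satisfies (2.10) and the second order condition. Take $t_0>0$ small, put $t_{k+1}=t_k^3$, and, writing $t=t_k$, set

$$x_k=(t,\,1+t^2),\qquad d_k=-(1-t^2,\ t-t^5),\qquad\lambda_k'=t.$$

Then $x_{k+1}=x_k(\lambda_k')$, $g_k=(1+t^2,\,t+t^2)$ and $A_k=\{1\}$. Both ratios $-d_k^i/g_k^i$ tend to $1$ as $t\to0$, so every $d_k$ is admissible when $t_0$ is small enough. Moreover,

$$f(x_k)=t+O(t^3),\qquad f(x_k(\Lambda))=\tfrac12\Lambda^2t^2+O(t^3),\qquad\Delta_k(\Lambda)=t+O(t^2).$$

Since $\alpha<1$, it follows that $\lambda_k=\Lambda$ for small $t_0$. Since $f(x_{k+1})=O(t^3)$, condition (3.1) holds as well. Thus $x_k\to\hat x$, but $B(x_k)$ is empty for every $k$, whereas $B(\hat x)=\{1\}$. □

## 4. CONCLUSION

Inequality (2.8) allows the projection of the free variables to be absorbed into the Taylor remainder, near stationary and non-stationary points alike. The usual Armijo argument then gives (2.9): along a convergent subsequence, the gradient tends to zero outside the set of active variables that the step places on their bounds. Both theorems of Schwartz and Polak follow from this relation. No Lipschitz condition is needed, and second derivatives serve only to certify a strict local minimizer.
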